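\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\exc}{\delta\mathcal R}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

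\begin{document}

\title{All or nothing: when few labeled target data suffice\\ under unknown nonlinear mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under linear structural causal models (SCMs), a low-dimensional intervention can be corrected with a few labeled target samples. We ask when this remains true if the causal variables are latent and are observed through an unknown nonlinear map. For a broad class of parametric SCMs, which allows nonlinear mechanisms and arbitrary graphs, we prove an all-or-nothing law. If the gradient of the target regression function lies in the span of the source-target score differences, then $n$ target labels give excess risk $O((\log n)^2/n)$, with no smoothness assumption on the mixing. Otherwise, even with infinite source and unlabeled target data, the minimax risk over $s$-smooth mixings is at least of order $n^{-2s/(2s+d)}$. This is the target-only nonparametric rate in the ambient dimension $d$. For latent linear Gaussian SCMs with $M$ sources, we show that the transferable features solve a linear differential equation built from source predictors and density ratios. Its solution space has dimension $k\le 2M$. Our estimator FT-Jet needs no knowledge of the shift type, and it attains the exact minimax risk $\sigma^2k/(n-k-1)$ up to a term that is polynomially small in the source and unlabeled sample sizes. Finally, we determine the number of sources that is generically necessary and sufficient for the three $r$-dimensional shifts of Ha and Chen. It is $\lceil (r+1)/2\rceil$ for confounded additive shifts and $r+1$ for sparse connectivity shifts, while one source suffices for anticausal weight shifts.
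\end{abstract}

\section{Introduction}

A predictor trained in one environment often has to be used in another, where covariates are cheap and labels are scarce. Semi-supervised domain adaptation (SSDA) models this situation. The learner has large labeled samples from source domains, a large unlabeled sample from the target domain, and a few labeled target examples. A recurring hope in causal machine learning is that a few examples are enough whenever the domains differ by a small intervention on a common causal system~\cite{scholkopf}.

Ha and Chen~\cite{hachen} turned this hope into theorems for anticausal linear SCMs. For three types of $r$-dimensional interventions, they used source and unlabeled data to find a low-dimensional set in which to fine-tune. The excess risk with $n$ target labels then drops from order $d/n$ to order $r/n$, up to logarithms. In their model the causal variables are the observed covariates. For images and spectra it is more plausible that the causal variables $Z$ are hidden and that one observes $X=g(Z)$ for an unknown nonlinear $g$. Ha and Chen leave this case open, together with nonlinear and mixed causal-anticausal SCMs.

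The usual response to nonlinear mixing is to collect enough environments to identify the latent variables and then to adapt in the latent space. This gives sufficient conditions. It does not say whether identification was needed, or what adaptation costs when identification fails.

In this paper, we study the number of target labels directly and address three questions. Which shifts can be corrected from few labels when $g$ is unknown? How many labels do the other shifts require? Can one method handle all the correctable shifts?

\subsection{Our contributions}

We make three contributions. First, we give a necessary and sufficient condition for few-label adaptation under unknown mixing, for parametric latent SCMs that may be nonlinear and non-Gaussian (Theorems~\ref{thm:upper} and~\ref{thm:lower}). When it holds, the rate is parametric up to logarithms. When it fails, the source data do not improve the nonparametric exponent at all, even if the intervention is one-dimensional.

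Second, for latent linear Gaussian SCMs we introduce a single fine-tuning method, FT-Jet, that covers every shift satisfying the condition. We find the exact minimax risk and prove a finite-sample guarantee with the same leading term (Theorems~\ref{thm:exact} and~\ref{thm:finite}).

Third, we compute the number of sources required by each shift in~\cite{hachen} (Theorem~\ref{thm:shifts}). Nonlinear mixing reverses their order of difficulty: the two shifts that were handled with one source now need many, and the shift that used many needs only one.

\subsection{Related work}

\textit{Domain adaptation under SCMs.} Besides~\cite{hachen}, risk guarantees with observed causal variables are given in~\cite{chenbuhlmann} for the unsupervised problem and in~\cite{kostin} for linear regression with a few target labels. Teshima et al.~\cite{teshima} study few-shot adaptation under a shared nonlinear mixing of independent components, which they estimate by nonlinear ICA.

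\textit{Identification of latent variables.} Kong et al.~\cite{kong} identify $r$ changing latent components from $2r+1$ domains, and Li et al.~\cite{li} identify their subspace from $r+1$ domains. Ng et al.~\cite{ng} treat general latent graphs using more than $2d$ domains. These are sufficient conditions for identification, and they do not determine label complexity. For linear Gaussian latent variables, Buchholz et al.~\cite{buchholz} identify $g$ up to a linear map from interventions on all $d$ nodes.

We borrow several ideas from this literature. The cancellation of the Jacobian in density ratios underlies nonlinear ICA~\cite{tcl}, and score differences are central in~\cite{varici}. Measure-preserving twists are a classical obstruction to identification~\cite{pajunen}. Using the homogeneity of Gaussian log-odds to prove linearity is due to~\cite{buchholz}. We turn that idea into a linear equation that applies to arbitrary interventions and recovers the transferable features while the rest of $g$ stays unidentified. The use of o-minimality to bound VC dimensions comes from~\cite{laskowski,macintyre}.

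\textit{Task diversity.} Representation transfer with linear heads~\cite{du,tripuraneni} assumes that the source heads span the directions needed by the target. Thus $k$ features require $k$ sources. Under a latent Gaussian SCM, each source also supplies a density ratio, and we show that $\lceil k/2\rceil$ sources can suffice.

\section{Preliminaries and background}

We first describe the model and then the information that source and unlabeled data carry.

\subsection{SSDA problem setup}

There are source domains $m=1,\dots,M$ and a target domain $m=0$. In domain $m$, the pair $(Z,Y)\in\R^d\times\mathcal Y$ has density $p^{(m)}_\theta(z,y)$. The label space $\mathcal Y$ is either $\R$ with Lebesgue measure $\mu$, or a finite subset of $\R$ with counting measure $\mu$. The unknown parameter $\theta\in\Theta\subseteq\R^p$ encodes the graph, the mechanisms and all interventions. We observe
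\[
X=g(Z),
\]
where the mixing $g$ is an unknown homeomorphism of $\R^d$ shared by all domains. Write $\varphi=g^{-1}$, and let $P^{(m)}$ be the law of $(X,Y)$ in domain $m$.

Let $q_\theta(z)$ be the target density of $Z$, and let $F_\theta(z)=\E^{(0)}[Y\mid Z=z]$. The oracle predictor is $f^\star=F_\theta\circ\varphi$. Under the squared loss, the excess risk of a predictor $f$ is
\[
\exc(f)=\|f-f^\star\|^2,
\]
where $\|\cdot\|$ is the norm of $L^2(P_X^{(0)})$. The learner has $n$ independent labeled target samples $(X_i,Y_i)$.

We call a set or function \emph{definable} if it is described by a first-order formula built from real constants, $+$, $\times$, $<$ and $\exp$. Appendix~\ref{app:prelim} lists the properties that we use.

\begin{assumption}[Parametric latent SCMs]\label{as:tame}
The densities $p^{(m)}_\theta$ are positive, and $p^{(m)}_\theta$, $q_\theta$, $F_\theta$ are $C^\infty$ for each $\theta$. They are definable as functions of $(\theta,z,y)$. In the target domain, $\E\exp(Y^2/\sigma_Y^2)\le2$ for all $\theta$, and $z\mapsto p^{(0)}_\theta(\cdot\mid z)$ is locally Lipschitz in Hellinger distance.
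\end{assumption}

The assumption covers nondegenerate linear Gaussian SCMs with bounded $\E Y^2$, including hidden confounders, cycles and mean shifts. It covers classification on any directed acyclic graph, with a softmax mechanism for $Y$ and with the other mechanisms given by $\tanh$ networks of bounded size plus Gaussian or logistic noise. The label may have both parents and children, and any mechanism may change. When $Y$ is continuous and has nonlinear children, definability is a real restriction, since $q_\theta$ and $F_\theta$ are then integrals.

\subsection{The score span}

For $m\ge1$ and $y\in\mathcal Y$, define
\[
\ell_{\theta,m,y}(z)=\log\frac{p^{(m)}_\theta(z,y)}{q_\theta(z)} .
\]
Likelihood ratios are unaffected by a bijective change of variables, so
\begin{equation}\label{eq:RN}
\frac{dP^{(m)}}{d(P_X^{(0)}\otimes\mu)}(x,y)=\exp\ell_{\theta,m,y}(\varphi(x)).
\end{equation}
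Hence source and unlabeled target data reveal exactly the law $P^{(0)}_X$ and the functions $\ell_{\theta,m,y}\circ\varphi$.

\begin{definition}[Spanned models]
The score span at $z$ is
\[
\cS_\theta(z)=\spn\{\nabla\ell_{\theta,m,y}(z):1\le m\le M,\ y\in\mathcal Y\}.
\]
We call $\theta$ \emph{spanned} if $\nabla F_\theta(z)\in\cS_\theta(z)$ for a dense set of $z$. The set of spanned parameters is $\Theta_+$.
\end{definition}

This condition does not involve $g$ and is invariant under smooth changes of the latent coordinates.

\section{Minimax framework and an all-or-nothing law}

We start with an example in which adding one dimension to an intervention changes the problem completely. We then state the general result.

\subsection{Illustrative example}

\textit{Example (Hidden confounder).} In the source, let $Z\sim\mathcal N(0,I_d)$ and $Y=Z_1+\xi$ with independent Gaussian noise $\xi$. In the target, an independent confounder $\zeta\sim\mathcal N(0,I_r)$ is added to $(Z_2,\dots,Z_{r+1})$, and $\zeta_1$ is added to $Y$. This is a confounded additive shift in the sense of~\cite{hachen}, and $F_\theta(z)=z_1+z_2/2$.

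Source and unlabeled data reveal $z_1$ and $z_2^2+\dots+z_{r+1}^2$ as functions of $x$. If $r=1$, only four continuous functions have the same square as $z_2$, and a few labels choose among them. If $r=2$, we may rotate $(z_2,z_3)$ by an angle that depends arbitrarily on $z_2^2+z_3^2$ and on all the other coordinates. This changes $f^\star$ but changes neither the source law nor the target covariate law. The target labels must then learn an unknown function of many variables.

\subsection{Minimax upper and lower bounds}

To isolate the role of target labels, we first give the learner the laws
\[
\cO(\theta,g)=\big(P^{(1)},\dots,P^{(M)},P^{(0)}_X\big).
\]
For $\Theta'\subseteq\Theta$ and a class $\cG$ of mixings, define
\[
\mathfrak R_n(\Theta',\cG)=\inf_{\widehat f}\ \sup_{\theta\in\Theta',\,g\in\cG}\E\,\exc(\widehat f),
\]
where $\widehat f$ may use $\cO(\theta,g)$ and the $n$ labeled target samples. Let $\cG_{\rm all}$ be the class of all homeomorphisms of $\R^d$.

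\begin{theorem}[Excess risk upper bound for spanned models]\label{thm:upper}
Under Assumption~\ref{as:tame}, there is a constant $C$, depending only on the latent family, such that for all $n\ge2$,
\[
\mathfrak R_n(\Theta_+,\cG_{\rm all})\le C\,\frac{(\log n)^2}{n}.
\]
Moreover, consider any subfamily of $\Theta_+\times\cG_{\rm all}$ whose laws $(P^{(0)},\dots,P^{(M)})$ form a compact set in total variation. For each $n$ there is a finite $N$ such that the bound holds on this subfamily when each law in $\cO(\theta,g)$ is replaced by $N$ samples.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Neither $\theta$ nor $g$ needs to be identifiable. We show that the predictors compatible with $\cO(\theta,g)$ form a class of bounded VC dimension, although the compatible mixings may form an infinite-dimensional set.

For the converse, we assume that at least one latent direction is irrelevant at each point.

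\begin{assumption}[Low-dimensional structure]\label{as:low}
For all $\theta$ and $z$, the space $\cS_\theta(z)+\spn\{\nabla F_\theta(z)\}$ is a proper subspace of $\R^d$.
\end{assumption}

This holds if one latent coordinate is independent noise with the same law in all domains. It is automatic when $d\ge|\mathcal Y|M+2$, and for Gaussian models when $d\ge2M+2$.

For an integer $s\ge1$ and $\eta>0$, let $\cG_{s,\eta}$ be the class of $C^\infty$ diffeomorphisms $g$ that equal the identity outside a compact set and satisfy $\|g^{\pm1}-\mathrm{id}\|_{C^s}\le\eta$.

\begin{theorem}[Minimax lower bound for all other models]\label{thm:lower}
Under Assumptions~\ref{as:tame} and~\ref{as:low}, for every $\theta\notin\Theta_+$, $s\ge1$ and $\eta>0$, there is $c>0$ such that for all $n\ge1$,
\[
\mathfrak R_n(\{\theta\},\cG_{s,\eta})\ge c\,n^{-2s/(2s+d)}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The right-hand side is the minimax rate for an arbitrary $C^s$ regression function of $d$ variables, with no source data~\cite{stone}. The bound holds for each single $\theta$, so the learner may know the graph, the mechanisms and the intervention. The mixing may also be arbitrarily close to the identity.

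Together, the two theorems leave no intermediate regime. For any $\Theta'\subseteq\Theta$ and any $\cG\supseteq\cG_{s,\eta}$, the minimax risk is $O((\log n)^2/n)$ if $\Theta'\subseteq\Theta_+$, and is at least of order $n^{-2s/(2s+d)}$ otherwise.

\begin{remark}[Assumption~\ref{as:low} cannot be dropped]
Let $Z\sim\mathcal N(0,I_2)$ in both domains, with $Y=Z_1+\xi$ in the source and $Y=Z_2+\xi$ in the target. This model is not spanned. However, a diffeomorphism preserving $z_1$ and the law of $Z$ is monotone on vertical lines, so it equals $(z_1,\pm z_2)$. Thus $f^\star$ is known up to sign.
\end{remark}

\section{A new SSDA method and excess risk guarantees under latent linear SCMs}

We now place linear SCMs in the latent space. Here the estimator becomes explicit and its risk can be computed exactly.

\begin{assumption}[Latent linear Gaussian SCMs]\label{as:gauss}
In each domain, $(Z,Y)$ is a centered nondegenerate Gaussian vector. The mixing $g$ is a $C^1$ diffeomorphism.
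\end{assumption}

No causal direction or shift type is assumed. In domain $m$, let $\Omega_m$ be the precision matrix of $Z$, and write $Y\mid Z\sim\mathcal N(\beta_m^\top Z,\sigma_m^2)$. Put $\Delta_m=\Omega_m-\Omega_0$. Since $\nabla\ell_{\theta,m,y}(z)=\sigma_m^{-2}(y-\beta_m^\top z)\beta_m-\Delta_mz$, we have
\[
\cS_\theta(z)=\col G(z),\qquad G(z)=[\beta_1,\dots,\beta_M,\Delta_1z,\dots,\Delta_Mz].
\]
Let $\varrho=\max_z\rank G(z)$. The minors of $G$ are polynomials, so this rank is attained on a dense open set. Define
\[
\cA=\bigcap_{z:\ \rank G(z)=\varrho}\col G(z)=\{a\in\R^d:\rank[G(z),a]\le\varrho\text{ for all }z\},\qquad k=\dim\cA\le2M .
\]
The model is spanned if and only if $\beta_0\in\cA$.

\subsection{Fine-tuning method based on jets}

We want to fine-tune in the feature space
\[
\cH=\{a^\top\varphi:a\in\cA\}
\]
without estimating $\varphi$. Source and unlabeled data determine the source predictors and the log density ratios,
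\[
f_m(x)=\E^{(m)}[Y\mid X=x]=\beta_m^\top\varphi(x),\qquad
\lambda_m(x)=\log\frac{dP_X^{(0)}}{dP_X^{(m)}}(x)=\tfrac12\varphi(x)^\top\Delta_m\varphi(x)+c_m .
\]
They also determine $c_m$, which is the value of $\lambda_m$ at each of its critical points. One such point is $g(0)$.

The \emph{jet} of a function $u$ is the column vector $ju=(\nabla u,u)\in\R^{d+1}$. Form the observable $(d+1)\times2M$ matrix
\begin{equation}\label{eq:J}
J=\begin{bmatrix}\nabla f_1&\cdots&\nabla f_M&\nabla\lambda_1&\cdots&\nabla\lambda_M\\ f_1&\cdots&f_M&2(\lambda_1-c_1)&\cdots&2(\lambda_M-c_M)\end{bmatrix}.
\end{equation}
Its maximal rank is $\varrho$, by Lemma~\ref{lem:factor}. Let $\cD u(x)$ be the vector of all minors of order $\varrho+1$ of $[J(x),ju(x)]$ that use the last column. Then $\cD$ is a \emph{linear} first-order differential operator, determined by $\cO(\theta,g)$.

\begin{itemize}
\item \textit{FT-Jet}: with known source and unlabeled target laws, the estimator is
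\[
\widehat f_0=\argmin_{u\in C^1(\R^d)}\ \frac1n\sum_{i=1}^n(Y_i-u(X_i))^2\quad\text{s.t.}\quad\cD u=0 .
\]
\end{itemize}

\begin{theorem}[Transferable features and exact minimax risk]\label{thm:exact}
Under Assumption~\ref{as:gauss}, the $C^1$ solutions of $\cD u=0$ are exactly the elements of $\cH$. If the model is spanned and $n\ge k+2$, then
\[
\E\,\exc(\widehat f_0)=\frac{\sigma_0^2\,k}{n-k-1}.
\]
No estimator has smaller worst-case risk over $\beta_0\in\cA$, even if $g$ and all other parameters are known.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. Since $k\le2M$, the number of labels depends on neither $d$ nor the complexity of $g$. When $d\ge2M+2$, Theorem~\ref{thm:lower} shows that $\cH$ cannot be enlarged: every target with $\beta_0\notin\cA$ has the nonparametric lower bound.

\subsection{Finite-sample risk guarantees of FT-Jet}

Suppose now that we have $N$ labeled samples from each source and $N$ unlabeled target samples, independent of the $n$ labeled target samples.

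\begin{assumption}[Regularity]\label{as:reg}
For a known $L\ge2$, the covariance matrices of $(Z,Y)$ have eigenvalues in $[1/L,L]$. The map $\varphi$ is $C^3$, $|\varphi(0)|\le L$, and the operator norms of $Dg$, $D\varphi$, $D^2\varphi$, $D^3\varphi$ are at most $L$.
\end{assumption}

Set
\[
\gamma=\frac1{32(d+4)(M+1+208L^{10})},\qquad \eps=N^{-1/(2d+8)},\qquad R^2=\frac{\log(1/\eps)}{104L^7},\qquad\Lambda=N^\gamma .
\]
Let $\B$ and $\B'$ be the closed centered balls of radii $R$ and $4L^2R$. Let $\|u\|_*$ be the largest of $\sup|u|$, $\sup|\nabla u|$ and the Lipschitz constant of $\nabla u$ on $\B'$.

Let $p_m$ be the density of $P_X^{(m)}$. Estimate $p_m$ for $m\ge0$, and $p_mf_m$ for $m\ge1$, by kernel smoothing with a smooth compactly supported probability kernel and bandwidth $\eps^2$. Taking ratios and logarithms gives $\widehat f_m$ and $\widehat\lambda_m$ on $\B'$, for $m\ge1$. Let $\widehat c_m$ be the value of $\widehat\lambda_m$ at a minimizer of $|\nabla\widehat\lambda_m|$ on $\B'$. Substituting into~\eqref{eq:J} gives $\widehat J$. Let $\widehat\varrho$ be the largest order of a minor of $\widehat J$ whose absolute value exceeds $\sqrt\eps$ somewhere on $\B'$, or zero if there is none. Define $\widehat\cD$ from $\widehat J$ and $\widehat\varrho$.

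\begin{itemize}
\item \textit{FT-Jet in finite samples}: with $\cK=\{u:\|u\|_*\le\Lambda,\ \sup_{\B'}|\widehat\cD u|\le\Lambda\sqrt\eps\}$, the estimator is
\[
\widehat f=\widehat u\,\mathbf 1_\B,\qquad\widehat u\in\argmin_{u\in\cK}\sum_{i:\,X_i\in\B}(Y_i-u(X_i))^2 .
\]
\end{itemize}
The set $\cK$ is convex and compact in $C^1(\B')$, so a minimizer exists. If a density estimate vanishes somewhere on $\B'$, we put $\widehat f=0$.

\begin{theorem}[FT-Jet excess risk upper bound]\label{thm:finite}
Under Assumptions~\ref{as:gauss} and~\ref{as:reg}, if the model is spanned and $k+4\le n\le N^\gamma$, then
\[
\E\,\exc(\widehat f)\le\frac{\sigma_0^2\,k}{n-k-1}+CN^{-\gamma},
\]
where $C$ depends on the latent model, $L$ and the kernel, but not on $g$, $n$ or $N$.
\end{theorem}

The proof is in Appendix~\ref{app:finite}. The first term is the risk of an oracle that is given the features $\cH$. The second is the cost of learning them, and it is negligible once $N$ exceeds a fixed power of $n$. The estimator knows neither $k$ nor the type of shift.

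We have not optimized $\gamma$, but its order $1/d$ is necessary. If all domains coincide, the learner has at most $n+(M+1)N$ samples from the target law. For $d\ge2$ and $\beta_0\neq0$, the proof of Theorem~\ref{thm:lower}, applied with no sources and $s=3$, then gives a lower bound of order $(n+N)^{-6/(6+d)}$.

\subsection{The number of sources needed for three canonical interventions}

Take the anticausal model of~\cite{hachen} as the latent model of source $1$:
\[
Z=BZ+bY+\epsilon_Z,\qquad Y=\epsilon_Y .
\]
Here $I-B$ is invertible, and $\epsilon_Z\sim\mathcal N(0,\Sigma_\epsilon)$ and $\epsilon_Y\sim\mathcal N(0,\nu^2)$ are independent and nondegenerate. Each other domain $m\in\mathcal I=\{0,2,\dots,M\}$ is obtained from source $1$ by an intervention of one common type.

\begin{itemize}
\item \textit{Confounded additive (CA) shifts.} The noises receive additional terms $W_m\zeta$ and $w_m^\top\zeta$, with independent $\zeta\sim\mathcal N(0,I_r)$. The affected subspace is shared: $(I-B)^{-1}(W_m+bw_m^\top)=VA_m$, where $V\in\R^{d\times r}$ has rank $r$ and $(I-B)^{-1}b\notin\col V$. The free parameters are $A_m\in\R^{r\times r}$ and $w_m\in\R^r$.
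\item \textit{Sparse connectivity (SC) shifts.} The matrix $B$ becomes $B+D_mE^\top$, where $E\in\R^{d\times r}$ consists of $r$ columns of the identity and $\beta_1\notin\col E$. The free parameters are $D_m\in\R^{d\times r}$.
\item \textit{Anticausal weight (AW) shifts.} The vector $b$ becomes an arbitrary $b_m\in\R^d$.
\end{itemize}

\begin{theorem}[Sharp thresholds for the number of sources]\label{thm:shifts}
Let $r\ge1$ and $d\ge2r+2$. For Lebesgue-almost all values of the free parameters:
\begin{enumerate}[(i)]
\item the CA model is spanned if and only if $2M\ge r+1$, and then $k=r+1$;
\item the SC model is spanned if and only if $M\ge r+1$.
\end{enumerate}
Below these thresholds, Theorem~\ref{thm:lower} applies. Every AW model is spanned with a single source, and then $k\le2$.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{||l|c|c|c||}
\hline
Shift & Sources used in~\cite{hachen} & Sources under unknown mixing & $k$ at that number\\
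\hline\hline
CA & $1$ & $\lceil(r+1)/2\rceil$ & $r+1$\\
SC & $1$ & $r+1$ & $\le2r+2$\\
AW & $\ge r+1$ & $1$ & $\le2$\\
\hline
\end{tabular}
\caption{Number of sources needed for few-label adaptation. The AW result of~\cite{hachen} uses no unlabeled target data.}
\label{tab:summary}
\end{table}

The proof is in Appendix~\ref{app:shifts}, and Table~\ref{tab:summary} summarizes the result. Under CA shifts, a linear combination of source predictors needs $r+1$ sources to represent a generic target. FT-Jet needs half as many, and no method needs fewer. Under SC shifts, the density ratios depend on directions unrelated to the target predictor and give no such saving.

Under AW shifts, Ha and Chen prove a lower bound of order $r/n$ for learners without unlabeled target data. With those data, the risk is at most $2\sigma_0^2/(n-3)$ for $n\ge4$, whatever the dimension of the shift and whatever the mixing.

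\section{Discussion}

Under unknown nonlinear mixing, the size of an intervention does not determine whether few target labels suffice. The deciding property is whether the target predictor is locally a function of the likelihood ratios that the other data reveal. For latent linear Gaussian SCMs, this leads to one estimator for all correctable shifts and to an exact risk formula.

Several questions remain. In Theorem~\ref{thm:upper}, neither the constant nor the required source sample size is explicit. The optimal dependence on $N$ in Theorem~\ref{thm:finite} is unknown, and we do not analyze the computational cost of its convex program. Finally, our arguments use a noiseless bijective mixing, and observation noise would need a different analysis.

\appendix

\section{Preliminaries and technical lemmas}\label{app:prelim}

\subsection{Known results}

The real exponential field is o-minimal~\cite{wilkie}. Definability is preserved by first-order constructions, including differentiation. We use the following facts.

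\begin{enumerate}[(F1)]
\item \textit{Cell decomposition}~\cite[Chapter 3]{vdd}. Given finitely many definable subsets of $\R^j$, there is a finite partition of $\R^j$ into definable cells such that each given set is a union of cells. Each cell is connected and is either open or Lebesgue-null. The cells project onto the cells of such a partition of $\R^{j-1}$. The cells above a given cell are the graphs of continuous definable functions $\xi_1<\dots<\xi_l$ and the bands that these graphs delimit. Fixing the leading coordinates of a cell gives a cell or the empty set.
\item \textit{VC property}~\cite{laskowski}. If $h(t,z)$ is definable, the functions $h(t,\cdot)$ form a VC-subgraph class.
\item \textit{Covering numbers}~\cite[Theorem 2.6.7]{vdvw}. A VC-subgraph class of index $\mathsf v$, bounded by $\tau$, has a $\tau\delta$-cover in $L^2(Q)$ of size at most $(C/\delta)^{C\mathsf v}$. This holds for every probability measure $Q$ and $\delta\in(0,1)$, with $C$ universal.
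\item \textit{Finite classes}~\cite[Theorem 7.1]{gkkw}. Suppose that the response and all members of a finite class $\mathcal F$ are bounded by $\tau$, and let $f_\tau$ be the regression function. Least squares over $\mathcal F$ satisfies
\[
\E\|\widehat f-f_\tau\|^2\le2\min_{f\in\mathcal F}\|f-f_\tau\|^2+C\tau^2(1+\log|\mathcal F|)/n .
\]
\end{enumerate}

\subsection{The jet equation in latent coordinates}

\begin{lemma}[Factorization]\label{lem:factor}
Under Assumption~\ref{as:gauss}, let $u$ be $C^1$, and put $v=u\circ g$ and $e(z)=v(z)-z^\top\nabla v(z)$. Then, with $z=\varphi(x)$,
\begin{equation}\label{eq:factor}
[J(x),ju(x)]=\begin{bmatrix}D\varphi(x)^\top&0\\ z^\top&1\end{bmatrix}\begin{bmatrix}G(z)&\nabla v(z)\\0&e(z)\end{bmatrix},
\end{equation}
and the first factor is invertible. Moreover, for $t>0$,
\begin{equation}\label{eq:euler}
\frac{d}{dt}\frac{v(tz)}{t}=-\frac{e(tz)}{t^2}.
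\end{equation}
\end{lemma}

\begin{proof}
The chain rule gives $\nabla f_m=D\varphi^\top\beta_m$, $\nabla\lambda_m=D\varphi^\top\Delta_mz$ and $\nabla u=D\varphi^\top\nabla v$. The last row of~\eqref{eq:factor} follows from $f_m=z^\top\beta_m$, $2(\lambda_m-c_m)=z^\top\Delta_mz$ and $u=z^\top\nabla v+e$. Equation~\eqref{eq:euler} is the quotient rule.
\end{proof}

In the next lemma and in Appendix~\ref{app:finite}, $a\lesssim b$ means $a\le CR^Cb$, where $C$ is a constant as in Theorem~\ref{thm:finite}.

\begin{lemma}[Stability]\label{lem:stable}
Under Assumptions~\ref{as:gauss} and~\ref{as:reg}, let $R\ge1$ and $0<\eta\le1$. If $\|u\|_*\le1$ and $\sup_{\B'}|\cD u|\le\eta$, then some $\bar u\in\cH$ satisfies $\sup_\B|u-\bar u|\lesssim\eta^{1/(2M+2)}$.
\end{lemma}

\begin{proof}
We have $|\varphi(x)|\le2LR$ on $\B$. Also $|g(z)|\le L(|z|+L)$, so $g$ maps $\{|z|\le2LR+1\}$ into $\B'$. On this latent ball, $\nabla v$ and $e$ have Lipschitz constants $\lesssim1$, and the inverse of the first factor in~\eqref{eq:factor} has norm $\lesssim1$. By the Cauchy--Binet formula, every minor of order $\varrho+1$ of the second factor that uses the last column is $\lesssim\eta$ in absolute value. Put $t=\eta^{1/(M+1)}$.

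\textit{The function $e$ is small.} Fix a minor $\pi(z)$ of $G(z)$ of order $\varrho$ that is not identically zero, with $\pi=1$ if $\varrho=0$. It is a homogeneous polynomial of some degree $j\le M$, and $|\pi e|\lesssim\eta$. For any $z$, the polynomial $w\mapsto\pi(z+tw)$ has top-degree part $t^j\pi(w)$. All norms on polynomials of degree at most $M$ are equivalent. Hence there is $z'$ with $|z'-z|\le t$ and $|\pi(z')|\ge ct^M$. For $|z|\le2LR$, it follows that
\[
|e(z)|\lesssim|e(z')|+t\lesssim\eta t^{-M}+t=2t .
\]

\textit{The function $v$ is nearly linear.} Let $a_0=\nabla v(0)$ and $\tau=\sqrt t$. Integrating~\eqref{eq:euler} over $[\tau,1]$ gives $|v(z)-v(\tau z)/\tau|\lesssim t/\tau$. Since $v(0)=e(0)$, Taylor's formula gives $|v(\tau z)/\tau-a_0^\top z|\lesssim t/\tau+\tau$. Therefore
\[
|v(z)-a_0^\top z|\lesssim\sqrt t\qquad\text{for }|z|\le2LR .
\]

\textit{The slope is close to $\cA$.} Consider a minor of $[G(z),a_0]$ of order $\varrho+1$ that uses the last column. It is homogeneous in $z$ of some degree $j\le M$. For $|z|\le t$ we have $|\nabla v(z)-a_0|\lesssim t$, so the minor is $\lesssim\eta+t^{j+1}$. By homogeneity, it is $\lesssim\eta t^{-j}+t\le2t$ on the unit ball. The linear map sending a vector $a$ to these minors of $[G(\cdot),a]$ depends only on the latent model and has kernel $\cA$. Thus some $a\in\cA$ satisfies $|a-a_0|\lesssim t$. Take $\bar u=a^\top\varphi$.
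\end{proof}

\section{Proof of main theorems on risk upper bounds}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The proof has four steps. We show that the likelihood ratios leave finitely many possible predictions at a point. Continuity then confines the possible predictors to a VC class. We run least squares over a cover of this class, and finally pass to finite source samples.

\paragraph*{(a) Finitely many values at each point}
Let $U_\theta$ be the set of points having a neighborhood on which $\dim\cS_\theta$ is constant and $\nabla F_\theta\in\cS_\theta$. Every element of $\cS_\theta(z)$ is a combination of at most $d$ of the vectors $\nabla\ell_{\theta,m,y}(z)$. Hence $\{(\theta,z):z\in U_\theta\}$ is definable.

If $\theta$ is spanned, then $U_\theta$ is dense. Indeed, apply (F1) to the sets $\{\nabla F_\theta\in\cS_\theta\}$ and $\{\dim\cS_\theta=j\}$, $0\le j\le d$. Every open cell meets the first set, so it lies in that set and hence in $U_\theta$.

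Given $z'\in U_\theta$, choose functions $\ell_1,\dots,\ell_j$ among the $\ell_{\theta,m,y}$ whose gradients form a basis of $\cS_\theta(z')$. The gradients remain a basis near $z'$. Complete these functions to a coordinate chart onto a cube. The derivatives of $F_\theta$ in the added coordinates vanish, so on this chart $F_\theta$ is a function of $(\ell_1,\dots,\ell_j)$. Countably many such charts cover $U_\theta$. Thus $F_\theta$ takes at most countably many values on any subset of $U_\theta$ where all $\ell_{\theta,m,y}$ are constant.

Consider the definable set
\[
\Gamma=\big\{(\theta,\theta',z,t):\ \exists z'\in U_{\theta'}\text{ with }F_{\theta'}(z')=t\text{ and }\ell_{\theta',m,y}(z')=\ell_{\theta,m,y}(z)\ \forall m,y\big\}.
\]
Its fiber over each $(\theta,\theta',z)$ is at most countable, so it contains no band. By (F1), there is a finite partition of $\R^{2p+d}$ into cells $\Pi$ such that, above each $\Pi$, the set $\Gamma$ is the union of the graphs of continuous definable functions
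\[
\xi_{\Pi,1}<\dots<\xi_{\Pi,l(\Pi)} .
\]
Select one index $i(\Pi)$ for each cell. Given $(\theta,\theta')$, form the function $z\mapsto\xi_{\Pi,i(\Pi)}(\theta,\theta',z)$, where $\Pi$ is the cell containing $(\theta,\theta',z)$. Use the value $0$ if $l(\Pi)=0$. Let $\mathcal U$ be the class of all functions obtained in this way. There are finitely many selections, so by (F2) the class $\mathcal U$ is VC-subgraph. Its index $\mathsf v$ depends only on the latent family.

\paragraph*{(b) The compatible predictors}
Let $(\theta,g)$ be the true model, and define
\[
\mathcal C=\{F_{\theta'}\circ g'^{-1}:\theta'\in\Theta_+,\ g'\in\cG_{\rm all},\ \cO(\theta',g')=\cO(\theta,g)\}.
\]
The learner knows $\mathcal C$, and $f^\star\in\mathcal C$. We claim that for every $f\in\mathcal C$, the function $f\circ g$ agrees almost everywhere with a member of $\mathcal U$.

Write $f=F_{\theta'}\circ g'^{-1}$ and $h=g'^{-1}\circ g$. The two models give continuous versions of the derivative~\eqref{eq:RN}, and the dominating measure has full support. Therefore $\ell_{\theta',m,y}\circ h=\ell_{\theta,m,y}$ everywhere. The continuous function $u=f\circ g=F_{\theta'}\circ h$ thus satisfies $(\theta,\theta',z,u(z))\in\Gamma$ on the dense set $h^{-1}(U_{\theta'})$.

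Consider a nonempty open fiber $\{z:(\theta,\theta',z)\in\Pi\}$. On it, the continuous function $\prod_i(u(z)-\xi_{\Pi,i}(\theta,\theta',z))$ vanishes on a dense set, and hence everywhere. The sets $\{u=\xi_{\Pi,i}\}$ are disjoint and relatively closed, and the fiber is connected. So a single index $i$ works on the whole fiber. The other fibers are null, which proves the claim.

\paragraph*{(c) Least squares over a cover}
Let $\tau^2=2\sigma_Y^2\log n$, and let $[\cdot]_\tau$ denote clipping to $[-\tau,\tau]$. Composition with $g$ is an isometry from $L^2(P_X^{(0)})$ to $L^2(q_\theta\,dz)$, and clipping does not increase the VC index. By (b) and (F3), the class $[\mathcal C]_\tau$ has a $\tau/\sqrt n$-cover $\mathcal F$, consisting of functions bounded by $\tau$, with $\log|\mathcal F|\le C\mathsf v\log n$. The learner can choose such a cover from $\cO(\theta,g)$ alone.

Run least squares over $\mathcal F$ with the responses $[Y_i]_\tau$, and put $f_\tau=\E^{(0)}[[Y]_\tau\mid X]$. By Jensen's inequality, both $\|f_\tau-f^\star\|^2$ and $\|[f^\star]_\tau-f^\star\|^2$ are at most
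\[
\E(|Y|-\tau)_+^2\le\big(\E Y^4\cdot\mathbb P\{|Y|>\tau\}\big)^{1/2}\le C\sigma_Y^2/n .
\]
Now (F4) gives $\E\,\exc(\widehat f)\le r_n:=C\sigma_Y^2\mathsf v(\log n)^2/n$.

\paragraph*{(d) Finite source and unlabeled samples}
Let $\mathfrak P$ be the compact set of laws, and regard $\cO$ as a continuous map on it. For $o\in\cO(\mathfrak P)$, let $\widehat f_o$ be the estimator in (c) built from $o$. Its expected excess risk is a continuous function on $\mathfrak P$. To see this, write it as the expected loss of a bounded rule minus the Bayes risk. Both are Lipschitz in total variation once $Y$ is clipped, and the clipping error is uniformly small by the tail bound.

The laws at which this risk is at least $2r_n$ form a compact set, whose image under $\cO$ does not contain $o$. So $o$ has an open neighborhood over which $\widehat f_o$ has risk below $2r_n$. Choose a finite subcover of $\cO(\mathfrak P)$, and $t>0$ such that every ball of radius $t$ in $\cO(\mathfrak P)$ lies in one of its members.

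Totally bounded families admit uniformly consistent estimators in total variation~\cite{yatracos}. For large $N$ we therefore obtain $\widehat o\in\cO(\mathfrak P)$ that is within $t$ of the truth with probability at least $1-1/n$. Use the estimator attached to a member of the subcover that contains the ball of radius $t$ around $\widehat o$. The risk is at most $2r_n+C\tau^2/n$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Since $\rank J\le\varrho$, the equation $\cD u(x)=0$ means that $\rank[J(x),ju(x)]\le\varrho$. At points where $\rank G(z)=\varrho$, Lemma~\ref{lem:factor} shows that this is equivalent to
\[
e(z)=0\quad\text{and}\quad\nabla v(z)\in\col G(z).
\]
These points are dense, so $\cD u=0$ implies $e\equiv0$. Then $v(0)=0$, and $v(z)=v(tz)/t$ for all $t>0$ by~\eqref{eq:euler}. Letting $t\to0$ gives $v(z)=a^\top z$ with $a=\nabla v(0)$. The second condition says that $a\in\cA$. Conversely, if $v(z)=a^\top z$ with $a\in\cA$, then $e=0$ and $\rank[G,a]\le\varrho$, so $\cD u=0$.

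Suppose $\beta_0\in\cA$, and let $\psi=(\psi_1,\dots,\psi_k)$ be an orthonormal basis of $\cH$. In the target domain, $\psi(X)\sim\mathcal N(0,I_k)$ and $Y=\alpha^\top\psi(X)+\xi$ for some $\alpha\in\R^k$, where $\xi\sim\mathcal N(0,\sigma_0^2)$ is independent of $X$. The matrix $S=\sum_i\psi(X_i)\psi(X_i)^\top$ is Wishart, so least squares has risk
\[
\sigma_0^2\,\E\tr S^{-1}=\sigma_0^2k/(n-k-1).
\]

The lower bound is the standard Bayes argument; see~\cite{mourtada}. Varying $\beta_0$ in $\cA$ changes neither $\cO(\theta,g)$ nor $\cA$. Under the prior $\alpha\sim\mathcal N(0,tI_k)$, the Bayes risk is $\sigma_0^2\,\E\tr(S+\sigma_0^2t^{-1}I_k)^{-1}$. This increases to $\sigma_0^2\,\E\tr S^{-1}$ as $t\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

We first control $\widehat J$, then compare $\widehat f$ with $\widehat f_0$ on a good event, and finally bound the contribution of its complement. Since $|\widehat f|\le\Lambda$, we always have $\exc(\widehat f)\le C\Lambda^2$. We may therefore assume that $N$ exceeds any fixed constant.

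\paragraph*{(a) Estimating the jet equation}
The functions $p_m$ and $p_mf_m$ have bounded derivatives up to order two. With bandwidth $h=\eps^2=N^{-1/(d+4)}$, the kernel estimates and their gradients have bias $O(h)$ and pointwise variance $O(1/(Nh^{d+2}))=O(h^2)$.

Clip the responses at $C\sqrt{\log N}$. For large $C$, this changes the data with probability at most $1/N$ and the expectations by at most $h$. Apply Bernstein's inequality on a grid in $\B'$ of mesh $N^{-2}$, and use the smoothness of the kernel between grid points. This gives an event $\cE_1$, of probability at least $1-C/N$, on which all these estimates and their gradients have error at most $C\eps^2\log N$ on $\B'$.

On $\B'$ we have $|\varphi|\le5L^3R$, and hence $p_m\ge c\exp(-13L^7R^2)=c\eps^{1/8}$. Forming ratios, logarithms and their gradients costs at most a factor $C\eps^{-3/8}$. So on $\cE_1$, the functions $\widehat f_m$ and $\widehat\lambda_m$, $m\ge1$, have $C^1(\B')$ error at most $\eps^{3/2}$.

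Since $g(0)\in\B'$ is a critical point of $\lambda_m$, the point $\widehat x$ defining $\widehat c_m$ satisfies $|\nabla\lambda_m(\widehat x)|\le2\eps^{3/2}$. Thus $|\Delta_m\varphi(\widehat x)|\le2L\eps^{3/2}$ and $|\widehat c_m-c_m|\lesssim\eps^{3/2}$. Every entry of $\widehat J-J$ is therefore at most $\eps$ in absolute value on $\B'$.

The entries of $J$ are $\lesssim1$, so corresponding minors of $\widehat J$ and $J$ differ by $\lesssim\eps$. Minors of $J$ of order above $\varrho$ vanish. By~\eqref{eq:factor} and Cauchy--Binet, some minor of order $\varrho$ has absolute value at least $c$ at a point $g(z)$ with $|z|\le1$. Hence on $\cE_1$,
\begin{equation}\label{eq:Dhat}
\widehat\varrho=\varrho\qquad\text{and}\qquad\sup_{\B'}|\widehat\cD u-\cD u|\lesssim\eps\|u\|_*\quad\text{for all }u .
\end{equation}
Apply Lemma~\ref{lem:stable} to $\widehat u/\Lambda$ with $\eta=2\sqrt\eps$. The choice of $\gamma$ gives $\eps^{1/(4M+4)}\le\Lambda^{-4}$. We obtain $\bar u\in\cH$ such that
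\begin{equation}\label{eq:near}
\sup_\B|\widehat u-\bar u|\le\Lambda^{-2}.
\end{equation}

\paragraph*{(b) Two further events}
Write $\widehat f_0=\widehat a^\top\varphi$, and define
\[
\cE_2=\{X_i\in\B\text{ for all }i\le n\},\qquad\cE_3=\{|\widehat a|\le\Lambda^{3/4}\}.
\]
Using $|X|\le L(|Z|+L)$ and $\E\exp(|Z|^2/(4L))\le2^{d/2}$, we get
\[
P_X^{(0)}(\B^c)\le C\exp\big(-R^2/(8L^3)\big)=C\eps^{1/(832L^{10})}\le C\Lambda^{-4}.
\]
Since $n\le\Lambda$, this gives $\mathbb P(\cE_2^c)\le C\Lambda^{-3}$. By Cauchy--Schwarz, it also gives $\|f^\star\mathbf 1_{\B^c}\|\le C\Lambda^{-1}$.

The variable $\|\widehat f_0-f^\star\|^2/\sigma_0^2$ is distributed as the ratio of independent $\chi^2_k$ and $\chi^2_{n-k+1}$ variables (Hotelling's distribution). Its second moment is $k(k+2)/((n-k-1)(n-k-3))$, which is bounded for $n\ge k+4$. Thus $\E|\widehat a|^4\le C$ and $\mathbb P(\cE_3^c)\le C\Lambda^{-3}$. Put $\cE=\cE_1\cap\cE_2\cap\cE_3$.

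\paragraph*{(c) Comparison with the oracle}
On $\cE$, we have $\|\widehat f_0\|_*\lesssim\Lambda^{3/4}$ and $\cD\widehat f_0=0$. By~\eqref{eq:Dhat}, $\widehat f_0\in\cK$. Let $\|\cdot\|_n$ be the empirical norm of the labeled target sample. The optimality of $\widehat u$ and~\eqref{eq:near} give
\[
\|Y-\bar u\|_n\le\|Y-\widehat f_0\|_n+\Lambda^{-2}.
\]
Since $\widehat f_0$ is the empirical projection of $Y$ onto $\cH$, we have $\|Y-\widehat f_0\|_n\le\|\xi\|_n$ and
\[
\|\bar u-\widehat f_0\|_n^2=\|Y-\bar u\|_n^2-\|Y-\widehat f_0\|_n^2\le2\Lambda^{-2}\|\xi\|_n+\Lambda^{-4}.
\]
For $u\in\cH$ we have $\|u\|^2\le n\tr(S^{-1})\|u\|_n^2$. The noise is independent of $S$, and $n\,\E\tr S^{-1}\le C$. Hence $\E[\|\bar u-\widehat f_0\|^2\mathbf 1_\cE]\le C\Lambda^{-2}$.

\paragraph*{(d) Combining the bounds}
Decompose
\[
\widehat f-f^\star=\big[(\widehat f_0-f^\star)+(\bar u-\widehat f_0)+(\widehat u-\bar u)\big]\mathbf 1_\B-f^\star\mathbf 1_{\B^c}.
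\]
Minkowski's inequality and Theorem~\ref{thm:exact} give
\[
\big(\E[\exc(\widehat f)\mathbf 1_\cE]\big)^{1/2}\le\Big(\frac{\sigma_0^2k}{n-k-1}\Big)^{1/2}+C\Lambda^{-1}.
\]
The complement of $\cE$ contributes at most $C\Lambda^2\cdot\Lambda^{-3}$ to the risk. Squaring and adding proves the theorem. \qed

\section{Proof of the risk lower bound}\label{app:lower}

We prove Theorem~\ref{thm:lower} by placing many small twists inside the level sets of the likelihood ratios. Only target labels can detect them. Fix $\theta\notin\Theta_+$, drop it from the notation, and let $Q=q\,dz$.

\paragraph*{1. Choosing coordinates}
There is a nonempty open set on which $\nabla F\notin\cS$. Choose a point $z_0$ in it at which $j=\dim\cS$ is maximal over this set. Choose $\ell_1,\dots,\ell_j$ among the $\ell_{m,y}$ whose gradients form a basis of $\cS(z_0)$. By continuity and maximality, they form a basis of $\cS(z)$ near $z_0$. Assumption~\ref{as:low} gives $j\le d-2$.

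The gradients of $F,\ell_1,\dots,\ell_j$ are independent. Hence there is a smooth chart $w$ centered at $z_0$ in which $w_1=F-F(z_0)$ and $w_{i+2}=\ell_i-\ell_i(z_0)$ for $i\le j$. Let $\tilde q>0$ be the density of $Q$ in this chart, and replace $w_2$ by
\[
\int_0^{w_2}\tilde q(w_1,t,w_3,\dots,w_d)\,dt .
\]
In the resulting chart $\chi$, the measure $Q$ is Lebesgue measure. Restrict $\chi$ so that its image is an open cube containing $[-a,a]^d$, for some $0<a\le1$. Every $\nabla\ell_{m,y}$ lies in the span of $\nabla w_3,\dots,\nabla w_d$. So on this cube, no $\ell_{m,y}$ depends on $(w_1,w_2)$.

\paragraph*{2. Designing the mixings}
Split $[-a,a]^d$ into $K^d$ cubes of side $2h$, where $h=a/K$, with centers $c_i$. Fix a smooth $\psi:\R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. Let $\mathrm{Rot}(t)$ rotate the first two coordinates by the angle $t$. For $\omega\in\{0,1\}^{K^d}$ and $\kappa\in(0,1]$, define on the $i$-th cube
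\[
T_\omega(w)=c_i+\mathrm{Rot}\Big(\omega_i\,\kappa h^{s-1}\psi\big(|w-c_i|^2/h^2\big)\Big)(w-c_i).
\]
This map is the identity near the boundary of each cube. It preserves $|w-c_i|$, so reversing the angle gives a smooth inverse. It fixes $w_3,\dots,w_d$, and polar coordinates in $(w_1,w_2)$ show that it preserves Lebesgue measure. For $0\le l\le s$, the derivatives of order $l$ of $T_\omega^{\pm1}-\mathrm{id}$ are bounded by $C\kappa h^{s-l}$.

Let $\varphi_\omega=\chi^{-1}\circ T_\omega\circ\chi$, extended by the identity, and let $g_\omega=\varphi_\omega^{-1}$. The derivatives of $\chi^{\pm1}$ are bounded on compact sets, so $\|g_\omega^{\pm1}-\mathrm{id}\|_{C^s}\le C\kappa$. Fix $\kappa$ small enough that $g_\omega\in\cG_{s,\eta}$ for all $K$ and $\omega$.

Each $g_\omega$ preserves $Q$ and every $\ell_{m,y}$. By~\eqref{eq:RN}, the laws $\cO(\theta,g_\omega)$ do not depend on $\omega$.

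\paragraph*{3. Upper bounding the Hellinger distance}
Let $\omega$ and $\omega'$ differ only in coordinate $i$. Under both, the target covariate has law $Q$. The conditional laws of $Y$ are $p^{(0)}(\cdot\mid\varphi_\omega(x))$ and $p^{(0)}(\cdot\mid\varphi_{\omega'}(x))$. The two maps differ by at most $Ch^s$, and only on a set of $Q$-measure at most $(2h)^d$. By Assumption~\ref{as:tame}, the squared Hellinger distance for one labeled sample is at most $Ch^{2s+d}$. Take $K=\lceil C'n^{1/(2s+d)}\rceil$ with $C'$ large. The laws of the $n$ samples are then within total variation distance $1/2$.

\paragraph*{4. Separation of the oracle predictors}
In the chart, the oracle predictor is $F(z_0)+(T_\omega w)_1$. Put $v=w-c_i$ and $t=\kappa h^{s-1}\le1$. On $\{|v|\le h/2\}$, the predictors for $\omega$ and $\omega'$ differ, up to sign, by $(\cos t-1)v_1-(\sin t)v_2$. Their squared $L^2(Q)$ distance on the $i$-th cube is therefore at least $ct^2h^{d+2}=c\kappa^2h^{2s+d}$.

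\paragraph*{5. Conclusion via Assouad's method}
Draw $\omega$ uniformly, and condition on all coordinates except $\omega_i$. By Steps 2 and 3, every test for $\omega_i$ errs with probability at least $1/4$. Consider the test that picks the predictor closer to $\widehat f$ on the $i$-th cube. When it errs, the squared error of $\widehat f$ on that cube is at least a quarter of the separation in Step 4. Summing over the cubes gives
\[
\mathfrak R_n(\{\theta\},\cG_{s,\eta})\ge cK^dh^{2s+d}=ca^dh^{2s}\ge c'n^{-2s/(2s+d)}.
\]
This proves Theorem~\ref{thm:lower}. \qed

\section{Proof of Theorem~\ref{thm:shifts}}\label{app:shifts}

Note that $\spn\{\Delta_mz:1\le m\le M\}=\spn\{(\Omega_m-\Omega_1)z:m\in\mathcal I\}$ and $|\mathcal I|=M$. We repeatedly use the fact that a rational function that is nonzero at one point is nonzero almost everywhere.

\paragraph*{CA shifts}
Domain $m$ is obtained from source $1$ by adding $(VA_m\zeta,w_m^\top\zeta)$ to $(Z,Y)$. After invertible linear changes of $z$ and of $A_m$, we may assume $\Omega_1=I$ and $V^\top V=I_r$. The condition on $b$ becomes $\beta_1\notin\col V$. With $C_m=I_r-(I_r+A_mA_m^\top)^{-1}$, direct calculation gives
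\[
\Omega_m=I-VC_mV^\top,\qquad\beta_m=\beta_1+Vt_m,\qquad t_m=(I_r-C_m)A_mw_m-C_mV^\top\beta_1 .
\]
Writing $v=V^\top z$, we obtain
\[
\col G(z)=\spn\{\beta_1\}\oplus V\spn\big(\{t_2,\dots,t_M\}\cup\{C_mv:m\in\mathcal I\}\big).
\]
The pair $(C_m,t_m)$ is a rational function of $(A_m,w_m)$, and it attains every value with $0\prec C_m\prec I_r$ and $t_m\in\R^r$. For fixed $v\ne0$, the linear map $C\mapsto Cv$ on symmetric matrices is onto. Hence the $r\times2M$ matrix
\[
[\,t_0,\ t_2,\dots,t_M,\ (C_mv)_{m\in\mathcal I}\,]
\]
ranges over a set with nonempty interior. For almost all parameters, all its minors are therefore nonzero for almost all $v$.

If $2M-1\ge r$, the last $2M-1$ columns span $\R^r$. Then $\cA=\spn\{\beta_1\}\oplus\col V$, which contains $\beta_0$, and $k=r+1$. If $2M\le r$, all the columns are independent, so $\beta_0\notin\col G(z)$ on a nonempty open set.

\paragraph*{SC shifts}
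Let $P=(\nu^2bb^\top+\Sigma_\epsilon)^{-1}$, $H=I-B$ and $H_m=H-D_mE^\top$. For almost all $D_m$, the matrix $H_m$ is invertible, and
\[
\Omega_m=H_m^\top PH_m,\qquad\beta_m=\nu^2H_m^\top Pb=\beta_1+Et_m,\qquad t_m=-\nu^2D_m^\top Pb .
\]
Since $\beta_1\notin\col E$, we have $b\ne0$, so the map $D_m\mapsto t_m$ is onto $\R^r$. If $M\ge r+1$, then $t_2,\dots,t_M$ span $\R^r$ for almost all parameters. In that case $\beta_0\in\spn\{\beta_1,\dots,\beta_M\}\subseteq\cA$.

Now let $M\le r$, and put $\mathcal W=\spn\{\beta_1\}\oplus\col E$. Modulo $\mathcal W$,
\[
(\Omega_m-\Omega_1)z\equiv-H^\top PD_mE^\top z .
\]
When $E^\top z\ne0$, the right-hand side takes every value in $\R^d$ as $D_m$ varies. The codimension of $\mathcal W$ is $d-r-1\ge M$. So for almost all parameters, these $M$ vectors are independent modulo $\mathcal W$ on a dense open set of $z$. On that set,
\[
\col G(z)\cap\mathcal W=\spn\{\beta_1,\dots,\beta_M\}.
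\]
For almost all parameters, $t_0,t_2,\dots,t_M$ are also independent. Thus $\beta_0$ lies in $\mathcal W$ but not in this span, and the model is not spanned.

Below the CA or SC threshold we have $M\le r$, so $2M+1\le d-1$. Assumption~\ref{as:low} holds, and Theorem~\ref{thm:lower} applies.

\paragraph*{AW shifts}
The covariance $\Sigma$ of $Z$ given $Y$ is the same in all domains. Computing the $Z$-block of the joint precision matrix in two ways gives $\Sigma^{-1}=\Omega_m+\sigma_m^{-2}\beta_m\beta_m^\top$. Therefore
\[
\Delta_1z=\sigma_0^{-2}(\beta_0^\top z)\beta_0-\sigma_1^{-2}(\beta_1^\top z)\beta_1 .
\]
If $\beta_0\neq0$, then $\beta_0\in\spn\{\beta_1,\Delta_1z\}$ on the dense set $\{\beta_0^\top z\ne0\}$. The case $\beta_0=0$ is trivial. So the model is spanned with $M=1$, and then $k\le2M=2$. \qed

\end{document}
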